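# A short proof of local convergence for an eighth order Jarratt-type method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Argyros, George and Erappa on the local convergence of an eighth order method in Banach spaces. We assume, as they do, that the derivative is invertible at the solution and satisfies generalized Lipschitz conditions. We obtain their convergence radius, their six error bounds and their uniqueness ball from a single inequality for the chord step. The proof also shows that, within this radius, each iteration divides the error by at least 16.

*2020 Mathematics Subject Classification.* 65J15, 65H10.

*Key words and phrases.* Jarratt-type method, chord step, ball convergence, Banach space.

## 1. Introduction

Let $X$ and $Y$ be Banach spaces, let $D\subseteq X$ be convex, and let $F:D\to Y$ be continuously Fréchet differentiable. This note deals with the iterative computation of a locally unique solution $x^*$ of
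$$F(x)=0. \tag{1.1}$$
Starting from $x_0\in D$, we consider the method
$$
\begin{aligned}
r_n&=x_n-F'(x_n)^{-1}F(x_n),\\
y_n&=\tfrac12(r_n+x_n),\\
z_n&=\tfrac13(4y_n-x_n),\\
u_n&=y_n+(F'(x_n)-3F'(z_n))^{-1}F(x_n),\\
v_n&=u_n+2(F'(x_n)-3F'(z_n))^{-1}F(u_n),\\
x_{n+1}&=v_n+2(F'(x_n)-3F'(z_n))^{-1}F(v_n).
\end{aligned}\tag{1.2}
$$
The display in [3] has $r_n-x_n$ in the second line and omits the factor 3 in the fourth. These are misprints: the proof there treats (1.2), as its formulas (2.22) and (2.28) show.

The first four lines form Jarratt's method [7]; see [4] for higher order extensions to systems. Jaiswal [6] analyzed (1.2) in Banach spaces, obtaining order eight when $F'''$ is Lipschitz continuous. Argyros, George and Erappa [3, Theorem 2.1] proved local convergence under conditions on $F'$ alone. Their theorem therefore covers functions with unbounded third derivative, such as the one in Example 3.1. Related Jarratt-type methods are treated in [1, 2].

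The proof in [3], the only one of this theorem known to us, estimates the substeps one after another. It bounds the three residuals $F(x_n)$, $F(u_n)$, $F(v_n)$, expands $u_n-x^*$ through a product of two inverses, and inverts a further operator to get uniqueness. All of this can be avoided. In terms of the chord map
$$T_n(w)=w-B_n^{-1}F(w),\qquad B_n=\tfrac12\big(3F'(z_n)-F'(x_n)\big),$$
the last three lines of (1.2) read
$$u_n=\tfrac12\big(r_n+T_n(x_n)\big),\qquad v_n=T_n(u_n),\qquad x_{n+1}=T_n(v_n). \tag{1.3}$$
We show that, within the radius of [3], the map $T_n$ at least halves the distance to $x^*$ on the ball of radius $\|x_n-x^*\|$. One estimate thus handles all three substeps, and the last two error bounds of [3] follow simply because the error decreases.

The inequality we use for a chord step is classical; see [8, Chapter 10] for such arguments and [5, Lemma 8] for the Newton case. Our bounds for $r_n$ and for $B_n^{-1}$ are those of [3], and are reproved below. The simplification comes from combining (1.3) with the scalar comparison (2.12).

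Section 2 gives the theorem and its proof, and Section 3 gives two examples.

## 2. Local convergence

We first recall the scalar functions of [3]. Let $q_0,q,q_1:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $q_0(0)=q(0)=0$. Put
$$\rho_0=\sup\{t\ge0:q_0(t)<1\},\qquad m(t)=\int_0^1q_1(\theta t)\,d\theta .$$
For $0\le t<\rho_0$ let
$$
\begin{aligned}
g_1(t)&=\frac{\int_0^1q((1-\theta)t)\,d\theta}{1-q_0(t)},&\qquad g_2(t)&=\frac{1+g_1(t)}2,\\
g_3(t)&=\frac{1+4g_1(t)}3,& p(t)&=\frac{q_0(t)+3q_0(g_3(t)t)}2,
\end{aligned}\tag{2.1}
$$
and, as long as $p(t)<1$, let
$$g_4(t)=g_1(t)+\frac{3\big(q_0(t)+q_0(g_3(t)t)\big)\,m(t)}{4(1-p(t))(1-q_0(t))}, \tag{2.2}$$
$$g_{i+1}(t)=\Big(1+\frac{m(g_i(t)t)}{1-p(t)}\Big)g_i(t),\qquad i=4,5. \tag{2.3}$$
Let $\rho\le\rho_0$ be maximal such that, for all $t\in[0,\rho)$,
$$p(t)<1\quad\text{and}\quad g_i(t)<1,\qquad i=1,\dots,6. \tag{2.4}$$
These inequalities hold at $t=0$, so $\rho>0$ by continuity. The radius of [3], denoted there by both $r$ and $\rho$, is the least of the first zeros of the functions $g_i-1$. It equals our $\rho$ whenever those zeros exist.

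We write $U(x,s)$ and $\bar U(x,s)$ for the open and closed balls with center $x$ and radius $s$.

**Theorem 2.1** (cf. [3, Theorem 2.1]). *Let $D\subseteq X$ be convex and let $F:D\to Y$ be continuously Fréchet differentiable. Let $x^*\in D$ satisfy $F(x^*)=0$, $F'(x^*)^{-1}\in L(Y,X)$ and $\bar U(x^*,\rho)\subseteq D$. With $D_0=D\cap U(x^*,\rho_0)$, assume that*
$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le q_0(\|x-x^*\|),\qquad x\in D, \tag{2.5}$$
$$\|F'(x^*)^{-1}(F'(x)-F'(y))\|\le q(\|x-y\|),\qquad x,y\in D_0, \tag{2.6}$$
$$\|F'(x^*)^{-1}F'(x)\|\le q_1(\|x-x^*\|),\qquad x\in D_0. \tag{2.7}$$
*Then, for every $x_0\in U(x^*,\rho)\setminus\{x^*\}$, method (1.2) is well defined, stays in $U(x^*,\rho)$ and converges to $x^*$. With $t_n=\|x_n-x^*\|$, we have*
$$
\begin{aligned}
\|r_n-x^*\|&\le g_1(t_n)t_n,&\quad \|y_n-x^*\|&\le g_2(t_n)t_n,&\quad \|z_n-x^*\|&\le g_3(t_n)t_n,\\
\|u_n-x^*\|&\le g_4(t_n)t_n,& \|v_n-x^*\|&\le g_5(t_n)t_n,& \|x_{n+1}-x^*\|&\le g_6(t_n)t_n,
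\end{aligned}\tag{2.8}
$$
*where each right-hand side is at most $t_n<\rho$. In addition,*
$$t_{n+1}\le4g_4(t_n)^3\,t_n\le t_n/16. \tag{2.9}$$
*Finally, if $R>\rho$ satisfies*
$$\int_0^1q_0(\theta R)\,d\theta<1, \tag{2.10}$$
*then (1.1) has no solution other than $x^*$ in $D\cap\bar U(x^*,R)$.*

*Proof.* Replacing $F$ by $w\mapsto F'(x^*)^{-1}F(x^*+w)$ preserves the hypotheses and translates the iterates. So assume that $Y=X$, $x^*=0$ and $F'(0)=I$.

If $C\in L(X,X)$ and $\|C-I\|\le c<1$, the Neumann series shows that $C$ is invertible with $\|C^{-1}\|\le1/(1-c)$. For $w\in D$ we have $w-C^{-1}F(w)=C^{-1}\int_0^1(C-F'(\theta w))w\,d\theta$, and hence
$$\|w-C^{-1}F(w)\|\le\frac{\|w\|}{1-c}\int_0^1\|C-F'(\theta w)\|\,d\theta. \tag{2.11}$$
We apply this with $C=F'(x_n)$, $C=B_n$ and $C=I$.

Suppose that $t=\|x_n\|<\rho$. Write $g_i,p$ for $g_i(t),p(t)$, and set
$$\lambda=\frac{p+q_0(t)}{1-p}=\frac{3\big(q_0(t)+q_0(g_3t)\big)}{2(1-p)}.$$
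Condition (2.7) at $x=0$ gives $q_1(0)\ge\|I\|=1$, so $m\ge1$. By (2.2)–(2.4),
$$g_1+\tfrac12\lambda\le g_4\le\tfrac12g_5\le\tfrac14g_6<\tfrac14. \tag{2.12}$$
In particular, $\lambda\le2g_4<\frac12$.

Take $C=F'(x_n)$, $c=q_0(t)$ and $w=x_n$ in (2.11), and use (2.6). Since $y_n=\frac12(x_n+r_n)$ and $z_n=\frac13(x_n+2r_n)$, we get
$$\|r_n\|\le g_1t,\qquad\|y_n\|\le g_2t,\qquad\|z_n\|\le g_3t\le t. \tag{2.13}$$

Now $B_n-I=\frac32(F'(z_n)-I)-\frac12(F'(x_n)-I)$, so (2.5) gives $\|B_n-I\|\le p<1$. It also gives $\|B_n-F'(w)\|\le p+q_0(t)$ for $\|w\|\le t$. By (2.11) with $C=B_n$, the map $T_n$ is defined and
$$\|T_n(w)\|\le\lambda\|w\|\qquad\text{for }\|w\|\le t .$$
Applying this three times in (1.3), we find
$$\|u_n\|\le\tfrac12(g_1+\lambda)t\le t,\qquad\|v_n\|\le\lambda\|u_n\|\le t,\qquad\|x_{n+1}\|\le\lambda^2\|u_n\|. \tag{2.14}$$
By (2.12), all three norms are at most $g_4t\le g_5t\le g_6t$, and $\|x_{n+1}\|\le4g_4^3t\le t/16$. This proves (2.8) and (2.9) at step $n$. By induction they hold for every $n$, and $x_n\to0$.

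Finally, let $w\in D$ satisfy $F(w)=0$ and $\|w\|\le R$. Then (2.11) with $C=I$ and $c=0$, together with (2.5), gives $\|w\|\le\|w\|\int_0^1q_0(\theta R)\,d\theta$. By (2.10), $w=0$. $\square$

**Remark 2.2.** (a) The formula for $g_4$ in [3] lacks a closing parenthesis. We have placed it as the proof in [3] requires. The other natural placement gives the numerator
$$3\big(q_0(t)+q_0(g_3(t)t)\,m(t)\big).$$
This can only decrease $g_4,g_5,g_6$ and increase $\rho$. Since $m\ge1$, the comparison (2.12) still holds, so our proof establishes that version without change.

(b) Condition (2.7) entered only through (2.12). Omit it, and replace $\rho$ by any $\sigma\in(0,\rho_0]$ such that $U(x^*,\sigma)\subseteq D$ and
$$g_1(t)\le\tfrac12,\qquad2p(t)+q_0(t)\le1\qquad(0\le t<\sigma). \tag{2.15}$$
Then $g_3\le1$, $p\le\frac12$ and $\lambda\le1$, which is all that (2.13) and (2.14) need. They give $t_{n+1}\le\frac34t_n$, so (1.2) converges to $x^*$ from every point of $U(x^*,\sigma)$. Under the hypotheses of Theorem 2.1, (2.12) shows that $\sigma=\rho$ is admissible.

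## 3. Numerical examples

Let $q_0(t)=L_0t$ and $q(t)=Lt$ with $L_0,L>0$. Then
$$g_1(t)=\frac{Lt}{2(1-L_0t)},\qquad2p(t)+q_0(t)=3L_0t+\frac{2L_0Lt^2}{1-L_0t}.$$
Both functions increase on $[0,1/L_0)$, and (2.15) holds with
$$\sigma=\min\Big\{\frac1{L_0+L},\ \frac1{2L_0+\sqrt{L_0^2+2L_0L}}\Big\}. \tag{3.1}$$
We apply Remark 2.2(b) to two examples from [3]. In both, $U(x^*,\sigma)\subseteq D$.

**Example 3.1.** On $D=[-\frac12,\frac52]$, let $F(x)=x^3\ln x^2+x^5-x^4$, with $F(0)=0$, and take $x^*=1$. The third derivative is unbounded near $0$. However, $F'(1)=3$ and
$$|F''(x)|=|6x\ln x^2+20x^3-12x^2+10x|\le28+412.5<441,$$
so we may take $L_0=L=147$, as in [3]. Formula (3.1) gives
$$\sigma=\frac{2-\sqrt3}{147}\approx0.00182.$$
The radius reported in [3, Example 3.3] is about $0.000353$.

**Example 3.2.** Let $D$ be the closed unit ball of $X=Y=C[0,1]$, and let
$$F(\varphi)(s)=\varphi(s)-5\int_0^1s\theta\,\varphi(\theta)^3\,d\theta,\qquad x^*=0.$$
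Here $F'(0)=I$ and $\|F'(\varphi)-F'(\psi)\|\le7.5\,\|\varphi+\psi\|\,\|\varphi-\psi\|$. Thus we may take $L_0=7.5$ and $L=15$, which gives
$$\sigma=\frac{\sqrt5-2}{7.5}\approx0.0315.$$
The radius $0.0292\ldots$ in [3, Example 3.2] was computed with $q_1(t)=15t$, which violates (2.7) at $x=x^*$. Since it is smaller than $\sigma$, it is nevertheless a valid convergence radius.
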